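# Quadratic Dependence among Local Principal Components of All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic embedding (**QE**) estimator of Bi and Lafaye de Micheaux regresses each local principal component on a quadratic in the preceding ones. Its stopping rule expects every regression beyond the intrinsic dimension to succeed, although late components come from Taylor terms of arbitrarily high degree. We ask why degree two should be enough. We prove that, at almost every point of a smooth manifold, a component of order $k$ is asymptotically a quadratic in the components of order at most $\lceil k/2\rceil$. Both this order and the rate of convergence are sharp. We then treat thin neighborhoods, where tangent variances can lie far below curvature variances. For a manifold in graph coordinates, a product of normalized ridge regression losses is shown to scale as $\tau^{-d}$, where $\tau$ is the penalty and $d$ the intrinsic dimension. This recovers $d$ from a fixed number of points in settings where the local spectrum does not determine it.

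## 1. Introduction

High-dimensional data are often modeled as lying near a $d$-dimensional manifold in $\mathbb R^p$, and most methods built on this model take $d$ as an input. Local principal component analysis (**Local PCA**, [2, 3]) and its curvature-adjusted version (**CA-PCA**, [4]) read $d$ from the eigenvalues of a neighborhood. Nearest-neighbor methods such as [5] read it from distances. These methods presume that a neighborhood extends comparably far in all tangent directions.

Bi and Lafaye de Micheaux [1] use the relations between principal components instead. Their **QE** estimator regresses the $(j+1)$-st local PCA coordinate on a quadratic in the first $j$. It selects the first $j$ for which this regression and *all later ones* are significant. The theory in [1] concerns $j\le d$ in a second-order local model.

The later regressions raise a geometric question. On a curve in $\mathbb R^{10}$, the tenth principal component is typically a tenth-order effect. **Is every late component nevertheless a quadratic function of the earlier ones?** The answer can be negative: on the curve $(t,t^3)$ near the origin, the regression explains nothing. We show that such points are exceptional.

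The closest result is due to Aghili, Ballout, Maday and Prud'homme [6], who prove a quadratic law for the second-order, or curvature, coefficients. The covariance expansions of [7] also stop at second order. Expansions of all orders are known for regular curves [8]. They are also known for kernel matrices with nondegenerate Wronskians [9], whose eigenvectors tend to orthogonal polynomials. In these two settings all polynomials of each degree occur, and quadratic dependence is easy to deduce. On tori, cones and many other manifolds only some polynomials occur, and one must show that the necessary factors are among them.

Regression on earlier coordinates also appears in algorithms. Bensalah, Nouy and Soffo [10] build decoders on the observation that intermediate PCA coordinates simplify the prediction of later ones, and they retain the coordinates that cannot be predicted. Dsilva et al. [11] use local linear regression to discard redundant diffusion coordinates. To our knowledge, no earlier result shows that degree two suffices at all orders, or counts the unpredictable coordinates of a thin neighborhood.

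The contributions of this article are the following:

- **A quadratic law at all orders.** Outside a null set of points, every component of finite order beyond the $d$-th satisfies $1-R^2=O(h^2)$ at scale $h$. The higher derivatives need not be independent, and components of half the order already suffice as predictors.
- **Dimension of thin neighborhoods.** We give a ridge version of **QE** that recovers $d$ when tangent and curvature components are interleaved. For graphs, the widths may differ by any fixed power of $h$.
- **Sharpness.** We show that the rate and the halving cannot be improved, and that the two geometric hypotheses cannot be removed.

Section 2 introduces the geometry and the data model. Section 3 states the results, Section 4 examines them on explicit examples, and Section 5 concludes. The Appendix contains the proofs.

## 2. Higher-Order Geometry

### 2.1 Regular Points and Fundamental Forms

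Fix an integer $m\ge2$ and a $C^{m+1}$ immersion $\Phi:U\to\mathbb R^p$, where $U\subseteq\mathbb R^d$ is open. For multi-indices in $\mathcal I=\{\beta:1\le|\beta|\le m\}$, write $\Phi_\beta=\partial^\beta\Phi/\beta!$.

Wherever the vectors $(\Phi_\alpha(\theta))_{\alpha\in A}$, $A\subseteq\mathcal I$, are independent, let $(f_\alpha(\theta))_{\alpha\in A}$ be the dual basis of their span. Put
$$c_{\alpha\beta}(\theta)=\langle f_\alpha(\theta),\Phi_\beta(\theta)\rangle,\qquad \alpha\in A,\ \beta\in\mathcal I .$$
We call $\theta_0$ **regular** if, for every $A$ that indexes a basis of $\operatorname{span}\{\Phi_\beta(\theta_0):\beta\in\mathcal I\}$,
$$c_{\alpha\beta}(\theta_0)=0\quad\Longrightarrow\quad\nabla c_{\alpha\beta}(\theta_0)=0 .$$
Each set $\{c_{\alpha\beta}=0,\ \nabla c_{\alpha\beta}\neq0\}$ is a $C^1$ hypersurface, and there are finitely many of them. Hence almost every point is regular. From now on, quantities without an argument are evaluated at $\theta_0$.

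Let $r_k=\dim\operatorname{span}\{\Phi_\beta:1\le|\beta|\le k\}$, so that $r_0=0$ and $r_1=d$. An index $j$ has **order** $k$ if $r_{k-1}<j\le r_k$. The $k$-th fundamental form is the space of homogeneous polynomials
$$W_k=\Big\{\sum_{|\beta|=k}\langle a,\Phi_\beta\rangle z^\beta:\ a\perp\Phi_\beta\text{ for }1\le|\beta|<k\Big\}.$$

**Proposition 1 (Fundamental forms factor).** *At a regular point, $\partial_iW_k\subseteq W_{k-1}$ for $2\le k\le m$. Moreover, $W_{k+l}\subseteq\operatorname{span}(W_kW_l)$ whenever $k,l\ge1$ and $k+l\le m$.*

The first assertion is É. Cartan's prolongation theorem; see [12, Theorem 3.3] and [13, §4.2]. The second follows by polarization. We include a proof because thin neighborhoods require a quantitative form of the same computation.

### 2.2 Round and Thin Neighborhoods

We model a neighborhood by the random vector
$$x=\Phi(\theta_0+Hz)+\xi,\qquad z\in[-1,1]^d,\qquad H=\operatorname{diag}(h_1,\dots,h_d). \tag{1}$$
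Write $h=\max_i h_i$, $h_*=\min_i h_i>0$ and $H^\beta=\prod_i h_i^{\beta_i}$. The neighborhood is *round* if $H=hI_d$, and *thin* if $h_*\ll h$.

The noise $\xi$ may depend on $z$ in any way. We combine it with the Taylor remainder by setting
$$\sigma=(\mathbb E|\xi|^4)^{1/4}+h^{m+1}.$$
Let $|P|$ be the Euclidean norm of the coefficients of a polynomial $P$. Our only assumption on the law of $z$ is that, for some $\kappa>0$,
$$\mathbb E\,P(z)^2\ge\kappa|P|^2\qquad\text{whenever }\deg P\le2m. \tag{2}$$
The expectation may be an average over finitely many points, so the results cover sample PCA as well as population PCA. For example, $\binom{d+2m}{d}$ independent points drawn from a density almost surely satisfy (2) for some $\kappa>0$.

Let $s_1^2\ge\dots\ge s_p^2$ be the eigenvalues of $\operatorname{Cov}(x)$, with orthonormal eigenvectors $v_j$, and put $s_{p+1}=0$. When $s_j>0$, the $j$-th standardized score is
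$$u_j=\langle v_j,x-\mathbb Ex\rangle/s_j .$$

Throughout, $h$ is sufficiently small, and $\|\cdot\|$ is the $L^2$ norm. Constants, including those in $O(\cdot)$, in $\asymp$ and in smallness conditions, depend only on $\Phi,\theta_0,m,\kappa$. They do not depend on $H$. A polynomial is called *bounded* if $|P|\le C$.

## 3. Design of a New Estimator

### 3.1 Regression with Late PCA Coordinates

The coefficient of determination of the $j$-th regression in **QE** is given by
$$1-R_j^2=\min_{\deg q\le2}\|u_{j+1}-q(u_1,\dots,u_j)\|^2 .$$

**Theorem 1 (Quadratic law at all orders).** *Let $\theta_0$ be regular and $H=hI_d$. Let $j$ have order $k$, where $2\le k\le m$, and suppose that $\delta=h+\sigma/h^k$ is sufficiently small. Then $s_j\asymp h^k$, and the following hold.*

*(a) For $J=r_{\lceil k/2\rceil}$, there is a bounded quadratic $q$ such that*
$$\|u_j-q(u_1,\dots,u_J)\|\le C\delta .$$
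*Since $J<j$, it follows that $1-R_{j-1}^2\le C\delta^2$.*

*(b) For $J=r_l$ with $2l<k$, every quadratic $q$ satisfies*
$$\|u_j-q(u_1,\dots,u_J)\|\ge C^{-1}-C\delta|q| .$$

Without noise, $\delta\le2h$. Thus bounded quadratics in the components of order at most $l$ predict exactly the components of order at most $2l$. For nearest-neighbor samples, this justifies the stopping rule of [1].

**Corollary 1 (All later tests reject).** *Let $M\subset\mathbb R^p$ be a compact connected real-analytic submanifold without boundary, of dimension $d\ge1$, whose affine hull has dimension $r$. Draw $x_1,\dots,x_n$ independently from a continuous positive density on $M$. Apply PCA to $x_1$ and its $K$ nearest neighbors, where $K\to\infty$ and $K/n\to0$. Then, in probability,*
$$R_j^2\to0\quad(1\le j<d),\qquad\qquad R_j^2\to1\quad(d\le j<r).$$
*With probability tending to one, all $F$-tests with $d\le j<r$ reject at any fixed level, and the local **QE** estimate is at most $d$.*

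### 3.2 Counting Unpredictable Coordinates: RQE

In a thin neighborhood, a tangent component can come after many curvature components. There is then no index at which the regressions switch from failure to success. We therefore count the coordinates that resist prediction, wherever they occur.

Ordinary least squares is unsuitable for this count. A small amount of a thin coordinate can leak into an earlier score, and a regression with large coefficients can extract it. We use the ridge loss
$$L_j(\tau)=\min_{\deg q\le2}\Big\{\|u_j-q(u_1,\dots,u_{j-1})\|^2+\tau|q|^2\Big\},$$
for which $L_1=1$. The resulting ridge quadratic embedding (**RQE**) estimator is as follows.

**Algorithm 1: RQE**

1. **Input:** one neighborhood, a cutoff $s\ge0$, and a penalty $\tau\in(0,1)$.
2. Perform PCA and standardize the $J$ scores with $s_j>s$.
3. Compute $L_j(\tau)$ for $j=1,\dots,J$.
4. **Return**
$$\hat d=\frac{1}{\log(1/\tau)}\sum_{j=1}^J\log\Big(1+\frac{L_j(\tau)}{\tau}\Big).$$

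### 3.3 Properties

For $a\in\mathbb R^p$, define
$$P_a(z)=\sum_{\beta\in\mathcal I}\langle a,\Phi_\beta\rangle H^\beta z^\beta,\qquad\qquad \eta=\max_{i}\min_a|P_a-z_i| .$$
The number $\eta$ measures how well the latent coordinates can be read linearly from the data. The estimator does not need to know how to read them. There are two basic cases.

- If $\Phi$ is a **graph**, meaning that $\theta$ is an affine function of $\Phi(\theta)$, then $\eta=0$ for every $H$. The local graph representation in [1] has this form.
- If the $\Phi_\beta$ with $1\le|\beta|\le N$ are independent, where $N\le m$, their dual basis gives $\eta\le Ch^{N+1}/h_*$. This always applies with $N=1$.

**Proposition 2 (Each score is linear plus predictable).** *There is $\gamma=\gamma(d,m)\in(0,1/2]$ with the following property. Let $\theta_0$ be regular and $s_j\ge\sigma$, and put $g_j=\nabla P_{v_j/s_j}(0)$. Then some bounded quadratic $q_j$ satisfies*
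$$\|u_j-g_j\cdot z-q_j(u_1,\dots,u_{j-1})\|\le C\,(h^\gamma+\eta+\sigma/s_j).$$

The unpredictable parts of all the scores therefore lie, approximately, in a single $d$-dimensional space. The ridge losses measure its dimension.

**Theorem 2 (Product formula for the dimension).** *Let $\theta_0$ be regular, let $H$ be arbitrary, and let $s_J>0$. Suppose that*
$$\varepsilon=h^\gamma+\eta+\frac{\sigma}{s_J}+\frac{\sigma+s_{J+1}}{h_*}$$
*is sufficiently small. Then, for all $\tau\in[\varepsilon^2,1)$,*
$$C^{-1}\tau^{-d}\le\prod_{j=1}^J\Big(1+\frac{L_j(\tau)}\tau\Big)\le C\tau^{-d}.$$
*In particular, $|\hat d-d|\le C/\log(1/\tau)$.*

No gap between tangent and curvature eigenvalues is assumed, and a single score may mix the two kinds of variation.

With the cutoff $s=\sqrt{\sigma h_*}$, the theorem applies whenever $h$, $\eta$ and $\sigma/h_*$ tend to zero. This noise scale is optimal in model (1). Indeed, setting the thinnest latent coordinate to zero changes $x$ by $O(h_*)$, so noise of that size can make dimensions $d$ and $d-1$ produce identical data.

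Without noise, no tuning is needed.

**Corollary 2 (A fixed number of points suffices).** *Let $\xi=0$, and suppose that $r_k$ equals the dimension of the affine hull of $\Phi(U)$. Let $N\ge1$ be an integer with $Nk\le m$, and let $\theta_0$ be regular. Assume that $\Phi$ is a graph, or that its derivatives of orders $1$ to $N$ are independent at $\theta_0$. Fix any law of $z$ satisfying (2), possibly with finite support. Then **RQE** with $s=0$ and $\tau=\exp(-\sqrt{\log(1/s_1)})$ satisfies $\hat d\to d$ as $h\to0$, uniformly over all $H$ with $h_*\ge h^N$.*

Local polynomial fitting [14] also uses Taylor terms of high degree, but it takes $d$ as known and optimizes over tangent spaces. **RQE** needs only PCA and quadratic ridge regression, whatever the value of $m$.

## 4. Evaluation

We examine the results on examples that can be computed exactly. In each of them, $z$ is uniform on the cube and $\xi=0$.

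### 4.1 One Spectrum, Three Dimensions

Put $a=2/\sqrt{15}$ and $b=\sqrt{12/175}$, and consider three neighborhoods of $\theta_0=0$.

| $d$ | $\Phi(\theta)$ | Widths |
|---|---|---|
| 1 | $(\theta_1,\theta_1^2,\theta_1^3)$ | $h$ |
| 2 | $(\theta_1,\theta_1^2,\theta_2)$ | $h,\ bh^3$ |
| 3 | $(\theta_1,\theta_2,\theta_3)$ | $h,\ ah^2,\ bh^3$ |

To leading order, all three have covariance eigenvalues $h^2/3$, $4h^4/45$ and $4h^6/175$. The widths of the box in the last row can be adjusted to match either of the other spectra exactly. In all three, the distance between two fixed points is $h|z_1-z_1'|+O(h^2)$.

Each map is a graph. Its nonzero Taylor vectors are independent and the others vanish identically, so the origin is regular. By Corollary 2, **RQE** converges to $1$, $2$ and $3$, respectively.

### 4.2 Sharpness

**Regularity is needed.** For $\Phi(\theta)=(\theta,\theta^3)$ at the origin, both scores are odd functions of $z$. Hence $u_2$ is orthogonal to $1$, $u_1$ and $u_1^2$, and $R_1^2=0$ for every $h$.

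**The rate $h^2$ is attained at every order.** Consider the cone
$$\Phi(\theta)=\theta_1(1,\theta_2,\dots,\theta_2^{p-1}),\qquad\theta_1>0,$$
at any point, with $H=hI_2$. Here $r_k=k+1$ for $1\le k\le p-1$.

Every score has the form $\text{const}+\theta_1A(\theta_2)$. The operator $\mathcal E=2-\theta_1\partial_{\theta_1}$ doubles constants, fixes functions $\theta_1A(\theta_2)$, and annihilates functions $\theta_1^2B(\theta_2)$. It therefore maps any quadratic residual $w=u_j-q(u_1,\dots,u_{j-1})$ to $u_j$ minus an affine function of the earlier scores. By orthogonality, $\|\mathcal Ew\|\ge1$.

Since $w$ has degree at most two in $z_1$, we also have $\|\mathcal Ew\|\le Ch^{-1}\|w\|$. Thus $1-R_{j-1}^2\ge h^2/C$, even with unrestricted coefficients.

**The condition on $\eta$ is needed.** Consider the Cayley surface $\Phi=(p_1,p_2,p_3)$, where
$$p_1=\theta_1,\qquad p_2=\theta_2+\theta_1^2/2,\qquad p_3=\theta_1\theta_2+\theta_1^3/6 .$$
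We have $\Phi(\theta+t)=\Phi(\theta)+B(\theta)\Phi(t)$ with $B(\theta)$ invertible, and the Taylor vectors span $\mathbb R^3$. Hence the $c_{\alpha\beta}$ are constant and every point is regular.

At $\theta_0=0$ with widths $(h,h^2)$, the data are $x=(hp_1(z),h^2p_2(z),h^3p_3(z))$. The min–max principle gives $s_{i+1}=O(h^{i+1})$, so $p_i-\mathbb Ep_i$ is within $O(h)$ of $\operatorname{span}(u_1,\dots,u_i)$. Up to signs and $O(h)$, the scores are therefore the Gram–Schmidt orthonormalization of the centered $p_i$.

Now $p_1,p_2$ are algebraically independent, and $p_3=p_1p_2-p_1^3/3$ is not quadratic in them. Each of the three residuals thus has norm at least $C^{-1}-Ch|q|$. It follows that $L_j(\tau)\asymp1$ for $\tau\ge h^2$. As $\tau\to0$ in this range, $\hat d\to3$, although $d=2$.

## 5. Conclusion

Quadratic regression on local PCA coordinates captures more than second-order geometry. At almost every point, it doubles the order of the components it is given. In thin neighborhoods with linearly readable coordinates, what it cannot predict has dimension $d$, and a ridge penalty turns this fact into an estimator.

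Several questions remain. Our constants depend on the base point, and the axes of a thin neighborhood are fixed coordinate directions. The error bound for **RQE** is only logarithmic in $\tau$, and we have not tested the estimator numerically. The Cayley surface also suggests studying regressions of higher degree when $\eta$ is not small.

## Appendix: Proofs of the Results

### A.1 From Polynomials to Scores

Write $y_a=\langle a,x-\mathbb Ex\rangle$. Taylor's theorem gives
$$\|y_a-(P_a-\mathbb EP_a)\|_{L^4}\le C\sigma|a| . \tag{3}$$
Since $P_a$ has no constant term and $z$ is bounded, (2) and (3) imply
$$|P_a|\le C(\|y_a\|+\sigma|a|),\qquad \|y_a\|_{L^4}\le C(|P_a|+\sigma|a|). \tag{4}$$
In particular, if $s_j\ge\sigma$, then $P_j:=P_{v_j/s_j}$ is bounded, and
$$u_j=P_j-\mathbb EP_j+O(\sigma/s_j)\quad\text{in }L^4. \tag{5}$$

The next lemma takes the place of eigenvector perturbation theory. It requires no spectral gap.

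**Lemma 1.** *Let $J=0$ or $s_J>0$. Let $P,P'$ be bounded polynomials of degree at most $m$, let $a,a'\in\mathbb R^p$, and set*
$$\rho=|P-P_a|+|P'-P_{a'}|+(s_{J+1}+\sigma)(|a|+|a'|).$$
*Then, in $L^2$, $P$ is within $C\rho$ of a bounded affine function of $u_1,\dots,u_J$, and $PP'$ is within $C\rho$ of a bounded quadratic in them.*

*Proof.* If $\rho>1$, use the zero polynomial. Otherwise write $a=a^++a^-$, where $a^+$ is the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_J)$. Then $\|y_{a^-}\|\le s_{J+1}|a|$, so (4) gives $\|y_{a^-}\|_{L^4}\le C\rho$.

The function $y_{a^+}$ is a linear combination of $u_1,\dots,u_J$ whose coefficient norm is $\|y_{a^+}\|\le\|y_a\|\le C$. By (3), the bounded affine function $\ell=\mathbb EP_a+y_{a^+}$ satisfies $\|P-\ell\|_{L^4}\le C\rho$. Construct $\ell'$ from $a'$ in the same way. Hölder's inequality gives $\|PP'-\ell\ell'\|\le C\rho$. ∎

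### A.2 A Basis Adapted to the Widths

List $\mathcal I$ in nonincreasing order of $H^\beta$, breaking ties lexicographically. Keep $\beta$ whenever $\Phi_\beta$ is outside the span of its predecessors, and let $A$ be the set of kept indices. Then
$$\Phi_\beta=\sum_{\alpha\in A}c_{\alpha\beta}\Phi_\alpha,\qquad c_{\alpha\beta}=0\ \text{ and }\ \nabla c_{\alpha\beta}=0\quad\text{if }H^\beta>H^\alpha . \tag{6}$$
The vanishing of the gradient is our only use of regularity. Only finitely many sets $A$ can occur, so $f_\alpha$, $c_{\alpha\beta}$ and their first derivatives at $\theta_0$ are bounded uniformly in $H$.

For $\alpha\in A$, define
$$\psi_\alpha=P_{f_\alpha/H^\alpha}=\sum_{\beta\in\mathcal I}c_{\alpha\beta}H^{\beta-\alpha}z^\beta .$$
By (6), these polynomials are bounded. Also $P_a=\sum_\alpha b_\alpha\psi_\alpha$, where $b_\alpha=H^\alpha\langle a,\Phi_\alpha\rangle$ is the coefficient of $z^\alpha$ in $P_a$. Hence, when $s_j\ge\sigma$,
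$$P_j=\sum_{\alpha\in A}b_{j\alpha}\psi_\alpha,\qquad |b_{j\alpha}|\le C\min(1,H^\alpha/s_j). \tag{7}$$

Let $e_i$ be the $i$-th unit multi-index. Differentiating the definition of $c_{\alpha\beta}$ gives, for $1\le|\beta|<m$,
$$\partial_ic_{\alpha\beta}=\langle\partial_if_\alpha,\Phi_\beta\rangle+(\beta_i+1)c_{\alpha,\beta+e_i}. \tag{8}$$
Write $D_iP=\partial_iP-\partial_iP(0)$. The following is a form of Cartan's theorem that is uniform in the widths.

**Lemma 2.** *The vector $a_{\alpha i}=-(h_i/H^\alpha)\,\partial_if_\alpha$ satisfies*
$$|a_{\alpha i}|\le Ch/H^\alpha,\qquad |D_i\psi_\alpha-P_{a_{\alpha i}}|\le C(h+h^{m+1}/H^\alpha).$$

*Proof.* The first bound is immediate. For $1\le|\beta|<m$, (8) shows that the coefficient of $z^\beta$ in the difference is $h_iH^{\beta-\alpha}\partial_ic_{\alpha\beta}$. By (6), this vanishes if $H^\beta>H^\alpha$, and otherwise it is $O(h)$. For $|\beta|=m$, only $P_{a_{\alpha i}}$ contributes, and its coefficient is $O(h^{m+1}/H^\alpha)$. ∎

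### A.3 Round Neighborhoods

When $H=hI_d$, the list is ordered by degree and $A$ does not depend on $h$. Put $w_\alpha=\sum_{|\beta|=|\alpha|}c_{\alpha\beta}z^\beta$. By (6), the $w_\alpha$ with $|\alpha|=k$ span $W_k$, and $|\psi_\alpha-w_\alpha|\le Ch$.

**Proof of Proposition 1.** Let $|\alpha|=k\ge2$. For $1\le|\beta|<k$, (6) and (8) give
$$\langle-\partial_if_\alpha,\Phi_\beta\rangle=(\beta_i+1)c_{\alpha,\beta+e_i}.$$
The right side vanishes for $|\beta|<k-1$. For $|\beta|=k-1$, it is the coefficient of $z^\beta$ in $\partial_iw_\alpha$. Thus $\partial_iw_\alpha\in W_{k-1}$.

Now let $w\in W_{k+l}$, and let $B(z,z')$ be the part of $w(z+z')$ of bidegree $(k,l)$. Then
$$B(z,z')=\sum_{|\beta|=l}\partial^\beta w(z)\frac{z'^\beta}{\beta!}=\sum_{|\beta|=k}\frac{z^\beta}{\beta!}\,\partial^\beta w(z').$$
The first expression lies in $W_k\otimes\mathbb R[z']$ and the second in $\mathbb R[z]\otimes W_l$. Hence $B$ lies in their intersection, $W_k\otimes W_l$. Since $B(z,z)=\binom{k+l}{k}w(z)$, the claim follows. ∎

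**Proof of Theorem 1.** We first locate the eigenvalues. Let $1\le l\le k$.

- If $a\perp\Phi_\beta$ for all $1\le|\beta|<l$, then $|P_a|\le Ch^l|a|$. These vectors form a subspace of codimension $r_{l-1}$.
- If $a\in\operatorname{span}\{\Phi_\beta:1\le|\beta|\le l\}$, then $|P_a|\ge h^l|a|/C$. These vectors form a subspace of dimension $r_l$.

Since $\sigma\le\delta h^k$, (4) and the min–max principle give $s_i\asymp h^l$ for every $i$ of order $l$. They also give $s_{r_l+1}\le Ch^{l+1}$ for $l<k$. By (5) and (7), every $i$ of order $l\le k$ then satisfies
$$u_i=\text{const}+\sum_{|\alpha|\le l}b_{i\alpha}w_\alpha+O(\delta)\quad\text{in }L^4, \tag{9}$$
where the constant term and the coefficients are bounded.

Let $l<k$ and $|\alpha|,|\alpha'|\le l$. Apply Lemma 1 with $J=r_l$ to $w_\alpha,w_{\alpha'}$ and the vectors $f_\alpha/h^{|\alpha|}$, $f_{\alpha'}/h^{|\alpha'|}$. Here $\rho\le C\delta$, so we obtain:

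(∗) $w_\alpha$ is within $C\delta$ of a bounded affine function of $u_1,\dots,u_{r_l}$, and $w_\alpha w_{\alpha'}$ is within $C\delta$ of a bounded quadratic in these scores.

For (a), take $l=\lceil k/2\rceil<k$. By Proposition 1, each $w_\alpha$ with $2\le|\alpha|\le k$ is a fixed linear combination of products $w_{\alpha'}w_{\alpha''}$ with $|\alpha'|,|\alpha''|\le l$. Substitute these expressions into (9) for $u_j$, and apply (∗) to the products and to the linear terms.

For (b), write (9) as $u_j=Q_{<k}+Q_k+O(\delta)$, where $Q_k$ is the homogeneous part of degree $k$. By (∗) with $l=k-1$, the polynomial $Q_{<k}$ is within $C\delta$ of a function orthogonal to $u_j$. Taking the inner product with $u_j$ gives $1\le C|Q_k|+C\delta$, so $|Q_k|\ge1/C$. By (2), $u_j$ has distance at least $1/C$ from all polynomials of degree less than $k$.

On the other hand, (9) shows that $q(u_1,\dots,u_{r_l})$ is within $C\delta|q|$ of a polynomial of degree at most $2l<k$. This proves (b). ∎

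**Proof of Corollary 1.** Cover $M$ by finitely many analytic charts. Almost surely $x_1=\Phi(\theta_0)$ with $\theta_0$ regular for every $m$, and we condition on such an $x_1$. An affine function that vanishes to infinite order at $x_1$ along $M$ vanishes on $M$. Hence $r_m=r$ for some $m$. Compactness gives $r>d$.

Let $\varrho$ be the distance from $x_1$ to its $(K+1)$-st neighbor. Then $\varrho\to0$ in probability. Given $\varrho$, the $K$ neighbors, taken in random order, are independent draws from the density restricted to the ball of radius $\varrho$.

Set $h=C_0\varrho$, with $C_0$ large enough that $z=(\theta-\theta_0)/h$ lies in the cube. As $\varrho\to0$, the conditional law of $z$ tends to the uniform law on a centered ellipsoid. Since $K\to\infty$, all empirical moments converge in probability to the moments of that law. Thus (2) holds with a fixed $\kappa$, with probability tending to one.

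Theorem 1 now gives $R_j^2\to1$ for $d\le j<r$. The corresponding $F$-statistics diverge and the adjusted $R^2$ values tend to one. Therefore $d$ satisfies the acceptance rule of **QE** with probability tending to one.

For $j<d$ we use symmetry, as in [1]. By (9), $(u_1,\dots,u_d)^\top=B(z-\mathbb Ez)+O(h)$ with $B$ bounded. Orthonormality of the scores shows that $B^{-1}$ is bounded too. By (2), the Gram matrix of the regressors has a bounded inverse.

The response $u_{j+1}$ is orthogonal to the constant and linear regressors. Its inner products with the quadratic regressors are third central moments of $Bz$, up to $O(h)$, and these tend to zero. Hence $R_j^2\to0$. Dominated convergence removes the conditioning on $x_1$. ∎

### A.4 Thin Neighborhoods

For general $H$, monomials of different degrees can have nearly equal sizes, and $\psi_\alpha$ need not be close to a homogeneous polynomial. The next lemma supplies weights for which its main part is homogeneous.

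**Lemma 3.** *There is $\gamma=\gamma(d,m)\in(0,1/2]$ with the following property. For every $H$ with $h<1$ and every $\alpha\in\mathcal I$, some $\omega\in\mathbb R^d$ with $|\omega|\le C$ satisfies*
$$\omega\cdot\beta=1\quad\text{for all }\beta\in B_\alpha:=\{\beta\in\mathcal I:h^\gamma\le H^{\beta-\alpha}\le1\}.$$

*Proof.* For each $B\subseteq\mathcal I$, linear algebra gives two alternatives. Either the system $\omega\cdot\beta=1$, $\beta\in B$, has a solution, or there are reals $(t_\beta)_{\beta\in B}$ with $\sum t_\beta\beta=0$ and $\sum t_\beta=1$. Fix one such $\omega$ or $t$ for each of the finitely many sets $B$. Let $T\ge1$ bound all the sums $\sum|t_\beta|$, and put $\gamma=1/(2T)$.

Let $\lambda_i=\log(1/h_i)$. If the system for $B_\alpha$ had no solution, then
$$\log(1/h)\le\lambda\cdot\alpha=\sum_{\beta\in B_\alpha}t_\beta\,\lambda\cdot(\alpha-\beta)\le T\gamma\log(1/h)=\tfrac12\log(1/h),$$
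which is impossible. ∎

**Lemma 4.** *If $\eta$ is sufficiently small, there are vectors $a_i$ with $|a_i|\le C/h_i$ and $|z_i-P_{a_i}|\le C\eta$.*

*Proof.* Choose $a$ with $|P_a-z_i|\le\eta$, and expand $P_a=\sum_\alpha b_\alpha\psi_\alpha$. Since $b_\alpha$ is the coefficient of $z^\alpha$ in $P_a$, we have $|b_\alpha|\le\eta$ for $\alpha\ne e_i$. If $e_i\notin A$, then $|P_a|\le C\eta$, which is false for small $\eta$. So $e_i\in A$, $|b_{e_i}-1|\le\eta$, and $|\psi_{e_i}-z_i|\le C\eta$. Take $a_i=f_{e_i}/h_i$. ∎

**Proof of Proposition 2.** Since $g_j$ is bounded, the choice $q_j=0$ works unless $\eta$ is small. We may therefore use Lemma 4.

Let $\chi_\alpha$ be the part of $\psi_\alpha$ with exponents in $B_\alpha$. By (6), $|\psi_\alpha-\chi_\alpha|\le Ch^\gamma$. With the weights $\omega_\alpha$ of Lemma 3, Euler's identity reads $\chi_\alpha=\sum_i\omega_{\alpha i}z_i\partial_i\chi_\alpha$. Removing the linear terms from both sides gives
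$$\chi_\alpha-\nabla\chi_\alpha(0)\cdot z=\sum_{i\in S_\alpha}\omega_{\alpha i}\,z_iD_i\chi_\alpha,\qquad S_\alpha=\{i:D_i\chi_\alpha\ne0\}.$$
Together with (7), this yields, in coefficient norm,
$$P_j=g_j\cdot z+\sum_{\alpha\in A}\sum_{i\in S_\alpha}b_{j\alpha}\,\omega_{\alpha i}\,z_iD_i\psi_\alpha+O(h^\gamma). \tag{10}$$

If $i\in S_\alpha$, then some $\beta\in B_\alpha$ has $\beta_i\ge1$ and $|\beta|\ge2$. Hence $h^\gamma H^\alpha\le H^\beta\le hh_i$, and so
$$H^\alpha/h_i\le h^{1-\gamma}\le h^\gamma. \tag{11}$$

Apply Lemma 1 with $J=j-1$ to the polynomials $z_i$ and $D_i\psi_\alpha$, using the vectors of Lemmas 4 and 2. Since $\sigma\le s_j$, the product $z_iD_i\psi_\alpha$ is within
$$C\Big(\eta+h+\frac{h^{m+1}}{H^\alpha}+\frac{s_j}{h_i}+\frac{s_jh}{H^\alpha}\Big)$$
of a bounded quadratic in $u_1,\dots,u_{j-1}$.

Multiply this error by $|b_{j\alpha}|\le C\min(1,H^\alpha/s_j)$. By (11) and $h^{m+1}\le\sigma$, the result is at most $C(\eta+h^\gamma+\sigma/s_j)$. Summing in (10) and using (5) completes the proof. ∎

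**Proof of Theorem 2.** For small $\varepsilon$ we have $s_J\ge\sigma$. Thus Proposition 2 holds with error $C\varepsilon$ for all $j\le J$. We compare $L_j$ with the linear ridge loss
$$\Lambda_j=\min_{t\in\mathbb R^{j-1}}\Big\{\Big|g_j-\sum_{i<j}t_ig_i\Big|^2+\tau|t|^2\Big\}.$$

*Step 1: $L_j\le C(\Lambda_j+\tau)$.* Given $t$, let $q=q_j+\sum_{i<j}t_i(u_i-q_i)$. This is a quadratic in $u_1,\dots,u_{j-1}$ with $|q|\le C(1+|t|)$. By Proposition 2,
$$u_j-q=\Big(g_j-\sum_{i<j}t_ig_i\Big)\cdot z+O\big(\varepsilon(1+|t|)\big)\quad\text{in }L^2 .$$
Use $\varepsilon^2\le\tau$ and minimize over $t$.

*Step 2: $\Lambda_j\le C(L_j+\tau)$.* Put $\bar P_i=P_i-\mathbb EP_i$. Given a quadratic $q$, the polynomial $Q=\bar P_j-q(\bar P_1,\dots,\bar P_{j-1})$ has degree at most $2m$. By (5) and Hölder's inequality,
$$\|Q\|\le\|u_j-q(u_1,\dots,u_{j-1})\|+C\varepsilon(1+|q|).$$
The chain rule gives $\nabla Q(0)=g_j-\sum_{i<j}t_ig_i$, where $t=\nabla q(\bar P_1(0),\dots,\bar P_{j-1}(0))$ satisfies $|t|\le C|q|$. By (2), $|\nabla Q(0)|\le|Q|\le C\|Q\|$. Use $\varepsilon^2\le\tau$ and minimize over $q$.

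*Step 3: the product telescopes.* This step uses a standard identity from online ridge regression; see, for example, [15]. Put $G_j=\sum_{i\le j}g_ig_i^\top$. Solving the linear ridge problem gives $\Lambda_j=\tau g_j^\top(\tau I_d+G_{j-1})^{-1}g_j$. By the matrix determinant lemma,
$$1+\frac{\Lambda_j}\tau=\frac{\det(\tau I_d+G_j)}{\det(\tau I_d+G_{j-1})}.$$
Since $J\le p$, Steps 1 and 2 imply
$$\prod_{j\le J}(1+L_j/\tau)\asymp\det(I_d+G_J/\tau).$$

*Step 4: $G_J$ is well conditioned.* The $g_j$ are bounded, so $G_J$ is bounded. By Lemmas 1 and 4, each $z_i$ is within
$$C\big(\eta+(s_{J+1}+\sigma)/h_*\big)\le C\varepsilon$$
of a bounded affine function of $u_1,\dots,u_J$. Replace each $u_j$ by $\bar P_j$, apply (2), and compare linear terms. This gives $|e_i-\sum_{j\le J}t_{ij}g_j|\le C\varepsilon$ with bounded $t_{ij}$.

For every unit vector $w\in\mathbb R^d$, it follows that $1\le C(w^\top G_Jw)^{1/2}+C\varepsilon$. For small $\varepsilon$, all $d$ eigenvalues of $G_J$ thus lie in $[C^{-1},C]$. Hence $\det(I_d+G_J/\tau)\asymp\tau^{-d}$. ∎

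**Proof of Corollary 2.** In both cases $\eta\le Ch$. Also $\sigma=h^{m+1}\le h^{Nk+1}$. For $a\in\operatorname{span}\{\Phi_\beta:1\le|\beta|\le k\}$, we have $|P_a|\ge h_*^k|a|/C\ge h^{Nk}|a|/C$. By (4) and the min–max principle, $s_{r_k}\ge h^{Nk}/C$.

All later eigenvalues vanish, so $J=r_k$ and $\varepsilon\le Ch^\gamma$. Finally, $h^{Nk}/C\le s_1\le Ch$. Hence $\tau\to0$ and $\varepsilon^2\le\tau$ for small $h$, uniformly in $H$. Theorem 2 gives the result. ∎
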